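# Lower Bounds on the Integrality Gap and Approximability of Multi-survivable Network Design with Even Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with non-negative edge costs and a requirement $r_i$ at each vertex, the multi-survivable network design problem asks for a cheapest multigraph with $\min\{r_i,r_j\}$ edge-disjoint paths between all vertices $i,j$. When every nonzero requirement equals an even number $k$, the bound of Boyd and Cameron on the integrality gap and the approximation ratio is $\frac32$. This has since been improved, for large $k$, to $1+\frac2k$. The known lower bounds of the form $1+\Omega(1/k)$ use odd $k$.

We show that for every even $k$ the integrality gap exceeds $1+\frac1{8k}$. We also show that, for an absolute constant $\varepsilon>0$ and every even $k$, the problem with metric costs is NP-hard to approximate within any factor below $1+\frac{\varepsilon}{k}$. Hence $1+\Theta(1/k)$ is the exact order of the gap in the even case and, unless P = NP, of the best approximation ratio. Both lower bounds hold for any prescribed set of requirements whose smallest nonzero member is $k$.

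## 1 Introduction

A network that must stay connected when any $k-1$ links fail needs at least $k$ links across every cut. When several links may be laid along the same route, the design problem becomes easier as $k$ grows, because the numbers of links behave more and more like continuous quantities. It is natural to ask how quickly the cost of insisting on whole links disappears.

For odd $k$, a ring shows that it cannot disappear faster than $1/k$. Fractionally, $k/2$ links between neighbours suffice, but almost all of these values must be rounded up. For even $k$ the ring loses nothing. In fact, any fixed instance loses nothing once $k$ is divisible by a suitable integer, since a rational optimal solution scales with $k$. One might therefore hope for much better guarantees when $k$ is even, or at least when $k$ is highly divisible. We show that this is not the case.

### 1.1 Multi-SNDP, Multi-kEC, and Steiner Multi-kEC Problems

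We use the terminology of Boyd and Cameron [2]. An instance of the *multi-survivable network design problem* (multi-SNDP) is a graph $G=(V,E)$ with costs $c\ge0$ and integer requirements $r_i\ge 0$, $i\in V$. A solution may use any number of copies of each edge, and must contain $\min\{r_i,r_j\}$ edge-disjoint paths between all distinct $i,j$. The smallest nonzero requirement is $r_l$ and the largest is $r_m$. The case $r_i\equiv k$ is *multi-kEC*, and the case $r_i\in\{0,k\}$ is *Steiner multi-kEC*. The *integrality gap* is the supremum of the ratio between the optimal value and that of the cut linear programming (LP) relaxation.

Boyd and Cameron [2] bound the gap and the approximation ratio of multi-SNDP by $\frac32\frac{r_m}{r_l}$ for even $r_m$, with an extra term $\frac1{2r_l}$ for odd $r_m$. For $r_m=r_l$ this agrees with Goemans and Bertsimas [9]. Jain [12] gives the bound 2 in general.

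Pritchard [16] conjectured that $1+O(1/k)$ is attainable for multi-kEC. After a bound of $1+O(1/\sqrt k)$ in [13], Hershkowitz, Klein and Zenklusen [10] proved the conjecture. Kumar and Swamy [14] then obtained $1+\frac2k$ for even $k$ and $1+\frac3k$ for odd $k$. A conjecture discussed by Fu, Klein and Koh [7] would bound the gap by $1+\frac1k$.

Less is known from below. For odd $k$, a solution on an $n$-cycle needs $n\frac{k+1}2-1$ edges (see Chopra [4]), so the gap is at least $1+\frac1k$. For $k=2$, the gap is at least $\frac65$ [1] and the problem is APX-hard [16]. Pritchard asked for hardness results for $k>2$. Hershkowitz, Klein and Zenklusen proved hardness within $1+\Omega(1/k)$ when $k$ is part of the input, even for unit costs, by a reduction that uses odd $k$. For even $k\ge4$, we know of no earlier lower bound of this order on either quantity.

We prove the following for every even $k\geq 2$.

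* The integrality gap of multi-kEC exceeds $1+\frac1{8k}$, on a weighted planar graph with $O(\log k)$ vertices (Theorem 4).
* Multi-kEC with metric costs is NP-hard to approximate within any factor below $1+\frac\varepsilon k$, where $\varepsilon>0$ does not depend on $k$ (Theorem 5).
* Discarding the vertices of requirement zero, which is the first step of the algorithm in [2], can by itself lose a factor greater than $1+\frac1{8k}$ (Corollary 3).

Each bound is optimal up to the constant multiplying $1/k$. Our instances are weighted, and we make no claim about unit costs.

### 1.2 Related Constructions and Overview

On series-parallel graphs the relaxation is exact for $k=2$, by Cornuéjols, Fonlupt and Naddef [5], and so by scaling it is exact for every even $k$. The graphs of Theorem 4 have treewidth three, so they lie just beyond this class.

Our building block is a four-cycle with two opposite edges of value $k/2$. Such configurations are familiar from the subtour polytope [3], and the block acts much like the exclusive-or gadgets used for Hamiltonian circuits [8]. Pritchard [16] used tight cuts to encode the Fibonacci recurrence in an extreme point. De Loera and Onn [6] used repeated doubling to encode arbitrary linear systems in transportation polytopes. We need in addition a stable encoding, in which every violation of an equation is paid for in cost, at a rate independent of $k$.

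Section 2 gives background and the properties of the building block. Section 3 treats the integrality gap, and Section 4 treats hardness. Section 5 applies the results to Steiner multi-kEC and multi-SNDP.

## 2 Feasible Vectors, Blocks, and Squares

Throughout, $k\geq 2$ is even and $h=k/2$. Let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $\chi^S$ be the incidence vector of $\delta(S)$. The LP relaxation of multi-kEC is

$$\text{minimize } cx\quad\text{subject to}\quad x(\delta(S))\ge k\ \text{ for all } \emptyset\ne S\subsetneq V,\qquad x\ge0. \tag{1}$$

A vector satisfying these constraints is *feasible*. The solutions of multi-kEC are the integral feasible vectors. We write $opt(G)$ and $opt_{LP}(G)$ for the two optimal values.

We describe instances on sparse connected graphs. Passing to the *metric completion*, the complete graph with shortest path costs, changes neither optimal value [9]. Indeed, an edge of the completion can be replaced by a shortest path, which crosses every cut that the edge crosses.

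We use three known results. For an instance with requirements $r_i$, let $G^+$ be the metric completion restricted to the vertices with $r_i>0$.

**Theorem 1** (Goemans and Bertsimas [9]; see [2, Proposition 3]) *The LP relaxation of multi-SNDP has the same optimal value on $G$ and on $G^+$.*

**Theorem 2** (Kumar and Swamy [14, Theorem 1.3]) *For even $k$, a solution of multi-kEC of cost at most $(1+\frac2k)\,opt_{LP}(G)$ can be found in polynomial time. For an odd requirement, the same holds with 3 in place of 2.*

An instance of *3-dimensional matching* consists of disjoint $n$-element sets $X,Y,Z$ and a family of triples, each having one element in each set. A *matching* is a family of disjoint triples.

**Theorem 3** (Petrank [15]) *There are constants $D\ge3$ and $\varepsilon_0>0$ such that, for instances in which every element lies in at most $D$ triples, it is NP-hard to distinguish those having a matching of size $n$ from those in which every matching has size at most $(1-\varepsilon_0)n$.*

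The next lemma is a standard uncrossing argument, which we use to check feasibility.

**Lemma 1** *Let $V$ be partitioned into a vertex $\rho$ and sets called blocks, and let $x\ge0$. Suppose that $x(\delta(S))=k$ for every block $S$. Suppose also that $x(\delta(U))\ge k$ whenever $U$ is a nonempty subset of a block or a nonempty union of blocks. Then $x$ is feasible.*

**Proof:** Every cut is $\delta(U)$ for some nonempty $U$ with $\rho\notin U$. If $U$ meets a block $S$, then submodularity gives

$$x(\delta(U\cup S))\le x(\delta(U))+x(\delta(S))-x(\delta(U\cap S))\le x(\delta(U)).$$

Repeating this turns $U$ into a union of blocks without increasing the value of its cut. ∎

A *square* is a set $Q=\{p,q,p',q'\}$ that induces exactly the edges $pq$, $p'q'$, $pp'$ and $qq'$. Given a vector $x$ and a vertex $v\in Q$, let $o(v)$ be the total value of the edges from $v$ to $V\setminus Q$. Define

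$$\gamma^Q=\chi^Q+\tfrac12\left(\chi^{\{p\}}+\chi^{\{p'\}}+\chi^{\{p,p'\}}+\chi^{\{q\}}+\chi^{\{q'\}}+\chi^{\{q,q'\}}\right).$$

The *defect* of $Q$ is $\Delta(Q)=\gamma^Qx-4k$. The coefficients in $\gamma^Q$ sum to 4, so $\Delta(Q)\ge0$ when $x$ is feasible.

For $0\le a\le h$, we say that $Q$ *carries* $a$ if

$$x_{pp'}=x_{qq'}=h,\qquad o(p)=o(q)=x_{p'q'}=a,\qquad o(p')=o(q')=x_{pq}=h-a .$$

**Lemma 2** *If $Q$ carries $a$, then $x(\delta(Q))=k$, $\Delta(Q)=0$, and $x(\delta(U))\ge k$ for all nonempty $U\subseteq Q$.*

**Proof:** Every vertex of $Q$ has degree $k$, so $x(\delta(U))=k|U|-2x(E[U])$, where $E[U]$ is the set of edges inside $U$. A nonempty proper subset $U$ spans at most $|U|-1$ edges, each of value at most $h$. Thus $x(\delta(U))\geq k$, with equality for the singletons, for $\{p,p'\}$ and for $\{q,q'\}$. Finally $x(E[Q])=3h$, which gives $x(\delta(Q))=k$. ∎

Conversely, a square of small defect nearly carries some value.

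**Lemma 3** *Let $x$ be feasible, let $Q$ be a square, and put $u=o(p)$. Then:*

*(a) $|2u+o(p')+o(q')-k|\le\Delta(Q)$.*

*(b) Each of $|o(q)-u|$, $|o(p')-(h-u)|$ and $|o(q')-(h-u)|$ is at most $\Delta(Q)$.*

*(c) If $\Delta(Q)=0$, then $0\le u\le h$ and $Q$ carries $u$.*

**Proof:** Write $s(U)=x(\delta(U))-k\ge0$ for the slack of $U$. Then $\Delta(Q)=s(Q)+\sigma$, where $\sigma$ is half the total slack of the other six sets in $\gamma^Q$. Counting edges gives

$$o(p)+x_{pq}=h+\tfrac12\big(s(\{p\})-s(\{p'\})+s(\{p,p'\})\big), \tag{2}$$

and the symmetric identities hold at $q$, $p'$ and $q'$. Subtracting them in pairs yields

$$|o(p)-o(q)|\le\sigma,\qquad |o(p')-o(q')|\le\sigma .$$

We also have $o(p)+o(q)+o(p')+o(q')=k+s(Q)$. Hence

$$2u+o(p')+o(q')-k=s(Q)+\big(o(p)-o(q)\big),$$

which proves (a). Similarly,

$$2\big(u+o(p')-h\big)=s(Q)+\big(o(p)-o(q)\big)+\big(o(p')-o(q')\big),$$

and the right side has absolute value at most $2\Delta(Q)$. The same argument applies to $q'$, and (b) follows.

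If $\Delta(Q)=0$, then all seven slacks vanish. Part (b) gives the four values $o(v)$. The identities (2) then give $x_{pq}$ and $x_{p'q'}$, and the degrees give $x_{pp'}=x_{qq'}=h$. Non-negativity of $x$ gives $0\le u\le h$. ∎

## 3 Integrality Gap for Even Requirements

Let $2^\nu$ be the largest power of two dividing $k$, and put $m=\nu+1$. We form a chain of $m$ squares, each of which performs one division by two.

The graph $G_k$ consists of a vertex $\rho$, disjoint squares $Q_i=\{p_i,q_i,p_i',q_i'\}$ for $1\le i\le m$, and the further edges

* $q_i\rho$ for $1\le i\le m$;
* $p_{i-1}p_i'$ and $p_{i-1}q_i'$ for $2\le i\le m$;
* $p_m\rho$.

For $i\geq 2$, the set $Q_i\cup\{p_{i-1}\}$ induces a five-cycle with one chord. These pieces and $Q_1$ are joined in a chain at cut vertices of $G_k-\rho$. Hence $G_k-\rho$ is outerplanar, and $G_k$ is planar with treewidth at most three.

The costs $c$ and a number $B$ are defined by

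$$c=\sum_{i=1}^m2^{i-m}\gamma^{Q_i},\qquad B=4k\sum_{i=1}^m2^{i-m}<8k .$$

Every vector $x$ then satisfies

$$cx=B+\sum_{i=1}^m2^{i-m}\Delta(Q_i). \tag{3}$$

Define numbers $a_i$ by

$$a_0=0,\qquad 2a_i+a_{i-1}=k\quad(1\le i\le m). \tag{4}$$

By induction, $k/4\le a_i\le k/2$ for $i\ge1$. Moreover $a_i=kb_i/2^i$, where $b_1=1$ and $b_i=2^{i-1}-b_{i-1}$, so every $b_i$ is odd. Thus $a_1,\dots,a_{m-1}$ are integers, and $a_m$ is half an odd integer.

**Lemma 4** $opt_{LP}(G_k)=B$.

**Proof:** Define $x^*$ by giving $q_i\rho$ the value $a_i$, giving $p_m\rho$ the value $a_m$, and giving both $p_{i-1}p_i'$ and $p_{i-1}q_i'$ the value $a_{i-1}/2=h-a_i$. Choose the values inside $Q_i$ so that it carries $a_i$. This is also consistent for $Q_1$, since $h-a_1=0$.

We apply Lemma 1 with the squares as blocks. By Lemma 2, only unions $U$ of squares need to be checked. Let $Q_i,\dots,Q_j$ be a maximal run of consecutive squares in $U$. Then

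$$x^*(\delta(U))\ge a_{i-1}+(a_i+\dots+a_j)+a_j .$$

If $i=j$, the right side equals $k$ by (4). If $i<j$, it is at least $a_{i-1}+a_i+2a_j$, which is at least $k$ because $2a_j\ge k/2\ge a_i$.

So $x^*$ is feasible, and all its defects are zero. By (3), it is optimal and has cost $B$. ∎

**Lemma 5** $opt(G_k)\ge B+1$.

**Proof:** Let $x$ be integral and feasible. Put $u_0=0$ and $u_i=o(p_i)$ for $i\geq 1$. By the construction of $G_k$, we have $o(p_i')+o(q_i')=u_{i-1}$. Lemma 3(a) therefore gives $|2u_i+u_{i-1}-k|\le\Delta(Q_i)$. Comparing with (4),

$$2|u_i-a_i|\le|u_{i-1}-a_{i-1}|+\Delta(Q_i).$$

Since $u_0=a_0$, induction yields

$$2|u_m-a_m|\le\sum_{i=1}^m2^{i-m}\Delta(Q_i).$$

The left side is at least 1, because $u_m$ is an integer and $a_m$ is half an odd integer. Now apply (3). ∎

The chain grows with $\nu$, but an error made early in it is halved at every later step. This is why geometrically decreasing weights suffice, and why $B/k$ stays bounded. Lemmas 4 and 5 give our first main result.

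**Theorem 4** *For every even $k$, the weighted planar graph $G_k$ has at most $4\log_2k+5$ vertices and satisfies*

$$\frac{opt(G_k)}{opt_{LP}(G_k)}>1+\frac1{8k}.$$

Combining this with Theorem 2, we obtain the following.

**Corollary 1** *For every even $k$, the integrality gap of multi-kEC lies between $1+\frac1{8k}$ and $1+\frac2k$.*

### 3.1 A Second Family of Examples

When $h$ is odd, no chain of divisions is needed and the constant can be improved. The following extends the bound $\frac65$ known for $k=2$ [1], using a ladder of the same kind.

**Proposition 1** *If $k\equiv2\pmod4$, the integrality gap of multi-kEC is at least $1+\frac2{5k}$.*

**Proof:** Take a ladder with $n\ge3$ rungs. Replace each rung by a path of four edges and each rail edge by a path of three edges. The resulting graph $H$ has $10n-6$ edges, to which we give unit cost. Give requirement $k$ to the vertices of degree two, the *terminals*. Give requirement 0 to the $2(n-2)$ vertices of degree three.

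Taking $h$ copies of every edge gives a $k$-edge connected multigraph. By Theorem 1, $opt_{LP}(H^+)\le h(10n-6)$.

Now take a solution of multi-kEC on $H^+$ and replace its edges by shortest paths. This gives an integral vector $z$ on $H$ of the same cost. It has value at least $k$ on every cut separating terminals, and it has even degree at every nonterminal. Put $d_e=z_e-h$. Since $3h$ is odd, at each nonterminal we can mark an incident edge $e$ with $d_e$ odd. No two nonterminals are adjacent, so $2(n-2)$ distinct edges are marked.

Partition the edges into classes. Each inner rung is a class. The six rail edges between two consecutive rungs form a class, and each of the two outer rungs is added to the class next to it. A class $C$ has at most $|C|-2$ marked edges. Any two edges $e,f$ of a class form a cut separating terminals, so $d_e+d_f\ge0$.

If $d\ge0$ on $C$, then $d(C)$ is at least the number of marked edges in $C$. Otherwise some edge has $d_e=-t\le-1$ and all the others have $d_f\ge t$, so $d(C)\ge|C|-2$ and the same conclusion holds. Summing over the classes,

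$$opt(H^+)\ge h(10n-6)+2(n-2).$$

As $n$ grows, the resulting lower bound on the ratio tends to $1+\frac1{5h}$. ∎

## 4 Linear Equations and Hardness of Approximation

A square carrying $u$ offers two copies of $u$ and two copies of $h-u$ to the rest of the graph. We use this to encode systems of linear equations.

The *literals* of a variable $u_i$ are $u_i$ and $\bar u_i=h-u_i$. A *literal system* is a list of equations, the $j$th of which has a weight $w_j>0$ and states that a sum of $\ell_j\ge1$ literals equals $h$. Every variable must occur. Each literal may occur at most twice in the whole system, counting repetitions. The *error* of an assignment $u$ is

$$\operatorname{err}(u)=\sum_jw_j\,\big|(\text{left side of equation }j)-h\big| .$$

**Proposition 2** *Given a literal system with rational weights, put $B=k\sum_jw_j(4\ell_j+\frac32)$. One can construct in polynomial time an instance of multi-kEC with the following properties.*

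*(a) Every feasible $x$ determines an assignment $u\ge0$ with $cx\ge B+\operatorname{err}(u)$. If $x$ is integral, so is $u$.*

*(b) Every solution $u$ of the system with values in $[0,h]$ determines a feasible $x$ with $cx=B$. If $u$ is integral, so is $x$.*

**Proof:** Take a vertex $\rho$ and a square $Q_i$ for each variable $u_i$. For each equation $j$, take a *pair* $T_j=\{t_j,t_j'\}$ with edges $t_jt_j'$ and $t_j'\rho$.

Assign the occurrences of $u_i$ to distinct vertices among $p_i,q_i$, and those of $\bar u_i$ to distinct vertices among $p_i',q_i'$. Join each vertex assigned to an occurrence in equation $j$ to $t_j$. Join each unassigned vertex of a square to $\rho$. Thus each vertex of a square has exactly one edge leaving that square.

For a pair $T=\{t,t'\}$, put

$$\gamma^T=\tfrac12\big(\chi^{\{t\}}+\chi^{\{t'\}}+\chi^T\big),\qquad \Delta(T)=\gamma^Tx-\tfrac32k .$$

Let $I_j$ list the indices of the variables in equation $j$, once for each occurrence. The costs are $c=\sum_jw_j\big(\gamma^{T_j}+\sum_{i\in I_j}\gamma^{Q_i}\big)$, so that

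$$cx=B+\sum_jw_j\Big(\Delta(T_j)+\sum_{i\in I_j}\Delta(Q_i)\Big). \tag{5}$$

(a) Put $u_i=o(p_i)$. The total value of the edges from $t_j$ to the squares is

$$\tfrac12\big(x(\delta(t_j))-x(\delta(t_j'))+x(\delta(T_j))\big),$$

which differs from $h$ by at most $\Delta(T_j)$. By Lemma 3(b), the value of each of these edges differs from that of its literal by at most the defect of its square. So equation $j$ is violated by at most $\Delta(T_j)+\sum_{i\in I_j}\Delta(Q_i)$. Now apply (5).

(b) Let each $Q_i$ carry $u_i$, and give all edges $t_jt_j'$ and $t_j'\rho$ the value $h$. Since equation $j$ holds, the cuts of $\{t_j\}$, $\{t_j'\}$ and $T_j$ all have value $k$. Together with Lemma 2, this shows that all defects vanish, so $cx=B$.

Apply Lemma 1 with the squares and the pairs as blocks, and let $U$ be a nonempty union of blocks. If $U$ contains at least two pairs, their edges to $\rho$ already contribute $k$. If it contains no pair, each of its squares contributes $k$, because no two squares are adjacent. If it contains exactly one pair $T$, then

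$$x(\delta(U))=k+\sum_{Q_i\subseteq U}\big(k-2x(Q_i,T)\big),$$

where $x(Q_i,T)$ is the total value of the edges between $Q_i$ and $T$. This value is at most $h$, so $x(\delta(U))\geq k$. ∎

The only constant available in a literal system is $h$, whereas a combinatorial reduction needs the constant 1. The next lemma produces it with total weight independent of $k$.

**Lemma 6** *There is a literal system with $O(\log k)$ equations, at most four literals per equation, and total weight at most 4, having a variable $v_0$ such that:*

*(a) the literal $\bar v_0$ does not occur;*

*(b) there is an integral solution with values in $[0,h]$ and $v_0=1$;*

*(c) every assignment has error at least $|v_0-1|$.*

**Proof:** Let $L=\lfloor\log_2h\rfloor$, and let $h_j=\lfloor h/2^{L-j}\rfloor$ for $0\le j\le L$. Then $h_0=1$, $h_L=h$, and $h_j=2h_{j-1}+\beta_j$ with $\beta_j\in\{0,1\}$. The variables are $v_0,\dots,v_L$ and $y_0,\dots,y_L$. The equations are as follows, where $1\le j\le L$.

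| Equation | Weight | Left side minus $h$ |
|---|---|---|
| $v_0+\bar y_0=h$ | $1$ | $e_0=v_0-y_0$ |
| $v_{j-1}+\bar v_j=h$ | $2^{1-j}$ | $f_j=v_{j-1}-v_j$ |
| $y_{j-1}+y_{j-1}+\beta_jv_j+\bar y_j=h$ | $2^{-j}$ | $e_j=2y_{j-1}+\beta_jv_j-y_j$ |
| $y_L=h$ | $2^{-L}$ | $g=y_L-h$ |

No literal occurs more than twice, $\bar v_0$ does not occur, and the total weight is $4-2^{1-L}$. Setting $v_j=1$ and $y_j=h_j$ for all $j$ proves (b).

For (c), telescoping gives

$$2^{-L}(h+g)=v_0-e_0+\sum_{j=1}^L2^{-j}(\beta_jv_j-e_j),\qquad 2^{-L}h=1+\sum_{j=1}^L2^{-j}\beta_j .$$

Subtracting $v_0$ times the second identity from the first, we obtain

$$2^{-L}h\,(1-v_0)=-2^{-L}g-\sum_{j=0}^L2^{-j}e_j+\sum_{j=1}^L2^{-j}\beta_j(v_j-v_0).$$

Now $2^{-L}h\ge1$ and $|v_j-v_0|\le|f_1|+\dots+|f_j|$. Hence

$$|1-v_0|\le2^{-L}|g|+\sum_{j=0}^L2^{-j}|e_j|+\sum_{j=1}^L2^{1-j}|f_j|,$$

and the right side is the error of the assignment. ∎

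Proposition 2 and Lemma 6 give our second main result.

**Theorem 5** *There is an absolute constant $\varepsilon>0$ such that the following holds for every even $k$. Given a complete graph $G$ with metric costs and a number $B>0$, it is NP-hard to distinguish*

$$opt(G)=opt_{LP}(G)=B\qquad\text{from}\qquad opt(G)\ge\Big(1+\frac\varepsilon k\Big)B .$$

*In particular, multi-kEC is NP-hard to approximate within any factor below $1+\frac\varepsilon k$.*

**Proof:** Take an instance of 3-dimensional matching as in Theorem 3. It has at most $Dn$ triples. We form a literal system as follows.

For each triple $\tau$, take variables $u_\tau,u_\tau'$ and the equation $u_\tau+\bar u_\tau'=h$, with weight 1. For an element $e\in\tau$, let $u^e_\tau$ stand for $u_\tau$ if $e\in X$, and for $u_\tau'$ otherwise.

For each element $e$, take a separate copy of the system of Lemma 6, with distinguished variable $v^e$. Add the equation

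$$\sum_{\tau\ni e}u^e_\tau+\bar v^e=h,$$

with weight 1. Each literal occurs at most twice.

Let $G$ be the metric completion of the instance given by Proposition 2. It has $O(n\log k)$ vertices. Adding the contributions of the three kinds of equations, and using $D\ge3$,

$$B\le k\Big(Dn\cdot\tfrac{19}2+3n\big(4(D+1)+\tfrac32\big)+3n\cdot4\cdot\tfrac{35}2\Big)\le100\,Dnk. \tag{6}$$

*Case 1: There is a matching of size $n$.* Set $u_\tau=u_\tau'=1$ on its triples and $u_\tau=u'_\tau=0$ on the others. Solve each copy of the system of Lemma 6 with $v^e=1$. All equations hold, so Proposition 2 gives $opt(G)=opt_{LP}(G)=B$.

*Case 2: Every matching has size at most $(1-\varepsilon_0)n$.* By Proposition 2(a), there is a non-negative integral assignment with error $\eta\le opt(G)-B$. Put $\sigma_e=\sum_{\tau\ni e}u_\tau$. Then

$$|\sigma_e-1|\le\sum_{\tau\ni e}|u_\tau-u^e_\tau|+\Big|\sum_{\tau\ni e}u^e_\tau-v^e\Big|+|v^e-1| .$$

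Sum this over all elements. Each term $|u_\tau-u'_\tau|$ appears twice, and Lemma 6(c) bounds the terms $|v^e-1|$. We obtain $\sum_e|\sigma_e-1|\le2\eta$. Call $e$ *bad* if $\sigma_e\ne1$. By integrality, at most $2\eta$ elements are bad.

An element that is not bad lies in exactly one triple with $u_\tau\ge1$. Hence the triples with $u_\tau\ge1$ and no bad element form a matching $M$. An element of $X$ missed by $M$ is either bad or shares a triple with a bad element of $Y\cup Z$. Each bad element accounts for at most $D$ such elements of $X$, so

$$\varepsilon_0n\le n-|M|\le2D\eta .$$

By (6),

$$opt(G)\ge B+\frac{\varepsilon_0n}{2D}\ge\Big(1+\frac{\varepsilon_0}{200D^2k}\Big)B .$$

The theorem follows with $\varepsilon=\varepsilon_0/(200D^2)$. ∎

The same encoding shows that the relaxation (1) is universal, in the spirit of [6].

**Corollary 2** *Every nonempty rational polytope is affinely isomorphic to the set of optimal solutions of the LP relaxation of some instance of multi-2EC.*

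**Proof:** Here $h=1$. Up to affine isomorphism, the polytope is $P=\{y\ge0:Ay=b\}$ with $A$ and $b$ integral. Rearrange each row so that both sides have non-negative coefficients. Choose a positive integer $N$ that bounds, on $P$, every coordinate and both sides of every row.

Use the variables $y_i/N$, together with a variable $\mu$ and the equation $\mu+\dots+\mu=1$, which has $N$ terms. After division by $N$, each side of a row is a sum of these variables, with repetitions. For each row, take a new variable $s$ and write one equation "side $+\ \bar s=1$" for each of its two sides. Finally, replace every variable $u$ by one copy for each of its occurrences, linked by the equations $u^{(i)}+\bar u^{(i+1)}=1$. With unit weights this is a literal system, and its solutions with values in $[0,1]$ form an affine copy of $P$.

Apply Proposition 2. By (5), a feasible vector is optimal exactly when all its defects vanish. By Lemma 3(c), these are exactly the vectors constructed in part (b) of the proposition, and they depend affinely and injectively on the solution $u$. ∎

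## 5 Application of Multi-kEC to Steiner Multi-kEC and Multi-SNDP

The algorithm of Boyd and Cameron first passes from $G$ to $G^+$. It builds its network there, and then expands the edges into paths of the same cost. By Theorem 1, the first step loses nothing fractionally. Its integral loss is the reciprocal of the Steiner ratio for $k$-edge connected networks, studied by Hsu, Hu and Lin [11]. Our examples determine the order of this loss for even $k$.

**Corollary 3** *For every even $k$, the supremum of*

$$\frac{opt(\text{multi-}k\text{EC on }G^+)}{opt(\text{Steiner multi-}k\text{EC on }G)}$$

*is greater than $1+\frac1{8k}$ and at most $1+\frac2k$. The lower bound needs only two vertices of requirement zero.*

**Proof:** The upper bound follows from Theorems 1 and 2.

For the lower bound, take $G_k$, its number $B$, and the vector $x^*$ of Lemma 4. The non-integral values of $x^*$ are halves of odd integers. They occur exactly on the two triangles $\{p_{m-1},p_m',q_m'\}$ and $\{p_m,q_m,\rho\}$.

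For each of these triangles $\{u,v,w\}$, add a vertex of requirement zero. Join it to $u$ at cost $\frac12(c_{uv}+c_{uw}-c_{vw})$, and symmetrically to $v$ and $w$. These costs are non-negative, because $c$ is a non-negative combination of cut vectors. Distances between the old vertices do not change. So for the new instance $G$, the graph $G^+$ is the metric completion of $G_k$, and Lemma 5 gives $opt(G^+)\ge B+1$.

Now subtract $\frac12$ from $x^*$ on the six triangle edges, and give the six new edges the value 1. The result is integral and non-negative, and it has cost $B$. A cut that splits one of the triangles loses 1 on that triangle and gains at least 1 on its new edges. Hence we have a solution of Steiner multi-kEC, and the ratio is at least $1+1/B>1+\frac1{8k}$. ∎

Finally, we return to general vertex requirements.

**Corollary 4** *Let $R$ be a finite set of positive integers with minimum $r_l$ and maximum $r_m$, where $r_l$ is even. Consider the instances of multi-SNDP whose set of nonzero requirements is $R$. Their integrality gap is greater than $1+\frac1{8r_l}$ and at most $\frac{r_m+3}{r_l}$. They are NP-hard to approximate within any factor below $1+\frac{\varepsilon}{r_l}$, with $\varepsilon$ as in Theorem 5.*

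**Proof:** Take an instance from Theorem 4 or Theorem 5 with $k=r_l$. For each $r\in R\setminus\{r_l\}$, attach two new vertices of requirement $r$ to $\rho$ by edges of cost zero. Neither optimal value changes. Indeed, a solution of the old instance extends by $r_m$ copies of each new edge, and contracting these edges turns a solution of the new instance into one of the old. This proves both lower bounds.

For the upper bound, multiply an optimal LP solution on $G^+$ by $r_m/r_l$. The result is feasible for the uniform requirement $r_m$ on $G^+$. Theorems 1 and 2 then give the factor $\frac{r_m}{r_l}\big(1+\frac3{r_m}\big)$. ∎

Together with the ring, which covers odd $r_l$, this shows that no condition on the values of the requirements can bring the bound of [2] on the integrality gap down to $1+\frac1{8r_l}$. When $r_m-r_l$ is bounded, the gap is $1+\Theta(1/r_l)$. We do not determine its order when $r_m-r_l$ is unbounded, nor the best constant in the uniform case.
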